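# The Price of Ill-conditioning in Private Sparse Learning with Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) learning against the best $s$-sparse vector in $\mathbb R^d$. The population risk is $\mu$-strongly convex and $\kappa\mu$-smooth. Each gradient coordinate has centered $(1+v)$-th moment at most $u$, for some $v\in(0,1]$, and has mean at most $u^{1/(1+v)}$ in magnitude at the origin. Tao, Wu, Cheng and Wang bounded the error with $\kappa$ treated as a constant and asked whether their rate can be improved. We prove that the minimax error under $(\epsilon,\delta)$-DP is

$$\Theta\left(\frac{s\,u^{\frac2{1+v}}}{\mu}\Big(\frac{\Lambda}{n\epsilon}\Big)^{\frac{2v}{1+v}}\right),\qquad \Lambda=\min\Big\{\sqrt{\kappa s\log\tfrac1\delta},\ s\Big\}\log d,$$

when $d\ge s^3$, $s\gtrsim\log\log d$, $\kappa,n\le \mathrm{poly}(d)$, $\epsilon\le1$, $\delta\le n^{-2}$ and $n\ge\Lambda/\epsilon$. The lower bound allows dense outputs and unlimited computation. In this regime the condition number is therefore a statistical cost, and approximate DP has no advantage over pure DP once $\kappa\ge s/\log(1/\delta)$.

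## 1 Introduction

Sparsity makes private learning possible when the dimension far exceeds the sample size. Pure DP pays for a search over supports, at a cost of order $s\log d$. Approximate DP can select coordinates one at a time and pay only about $\sqrt s\log d$ [Steinke and Ullman, 2017]. This saving underlies private iterative hard thresholding [Cai *et al.*, 2021; Hu *et al.*, 2022].

[Tao *et al.*, 2022] extended the saving to gradients whose coordinates have only a $(1+v)$-th moment. Their Theorem 10 gives excess risk $\widetilde O\big(s(\sqrt s\log d/n\epsilon)^{2v/(1+v)}\big)$. Their lower bound is smaller by a factor of about $s$, and they ask whether the upper bound can be improved. That bound also hides a polynomial in the condition number $\kappa$.

One might expect this polynomial to be an artifact of hard thresholding. For dense, Lipschitz, strongly convex problems, the optimal private rate does not depend on smoothness [Feldman *et al.*, 2020]. The known condition-number barrier in sparse optimization concerns efficient algorithms with sparse outputs [Lin *et al.*, 2026]. This leads to the following question.

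*If a private learner may use unlimited time and output any vector, must its error against the best sparse vector still grow with the condition number?*

We show that it must, and we find the exact dependence. Our results use Assumption 1 below and $\epsilon\le1$. We state them through the quantity $\Lambda$ in the rate above.

- We give an algorithm with $\Lambda=\sqrt{\kappa s\log(n/\delta)}\,\log(d\kappa n)$. An inefficient pure DP variant has $\Lambda=s\log(d\kappa n)$ (Theorem 1).
- Our main result is a lower bound for arbitrary outputs (Theorem 2). In the regime stated in the abstract, it matches Theorem 1 up to a constant (Corollary 1). The factor $s$ in the earlier upper bound is necessary, and the $\sqrt s$ saving disappears as $\kappa$ grows.
- If every individual loss must be $\kappa\mu$-smooth, the lower bound holds in the same regime with $\kappa$ replaced by $\max\{1,\kappa\min\{1,s\log d/(n\epsilon)\}\}$ (Corollary 2). This is tight when $n\epsilon=O(s\log d)$, when $\kappa=O(1)$, and when $\kappa\ge n\epsilon$.

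The proofs are in the Appendix.

## 2 Related Work

Private sparse estimation is studied by [Cai *et al.*, 2021], and with heavy tails by [Hu *et al.*, 2022; Tao *et al.*, 2022]. [Gu and Cai, 2026] treat exact support recovery. For dense heavy-tailed problems with norm moment bounds, see [Asi *et al.*, 2024; Lowy, 2026]. We know of no earlier lower bound for private sparse learning that grows with the smoothness at fixed strong convexity and noise level.

Two lines of work are closest. [Steinke and Ullman, 2017] prove the $\sqrt s\log d$ lower bound for top-$s$ selection, and our case $\kappa=1$ is essentially a heavy-tailed version of their result. Over the $\ell_1$ ball, smoothness is known to change the private rate [Talwar *et al.*, 2015; Asi *et al.*, 2021]. There the comparator may be dense, whereas we must force a cost far above $\sqrt s\log d$ with an $s$-sparse comparator.

Without privacy, efficient algorithms can match the best $s$-sparse value using $O(\kappa s)$ coordinates [Axiotis and Sviridenko, 2022]. [Lin *et al.*, 2026] give a conditional computational barrier to improving this. Our lower bound is unconditional. Remarks 1 and 2 credit the techniques we borrow.

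## 3 Preliminaries

**Definition 1** (Differential Privacy). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ differing in one entry. It is $\epsilon$-DP if this holds with $\delta=0$.

The next two lemmas are standard [Dwork and Roth, 2014].

**Lemma 1** (Composition and Group Privacy). Privacy parameters add under adaptive composition. For $\epsilon\le1$ and $\delta\le1/e$, a composition of $K$ mechanisms, each $\epsilon/\sqrt{8K\log(1/\delta)}$-DP, is $(\epsilon,\delta)$-DP. For datasets differing in $M$ entries, an $(\epsilon,\delta)$-DP algorithm satisfies the inequality of Definition 1 with parameters $(M\epsilon,Me^{(M-1)\epsilon}\delta)$.

**Lemma 2** (Exponential Mechanism). Given $Q$ scores of sensitivity one, sampling proportionally to $\exp(\epsilon\cdot\text{score}/2)$ is $\epsilon$-DP. With probability at least $1-\xi$, the sampled score is within $\frac2\epsilon\log\frac Q\xi$ of the maximum.

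**Definition 2** (DP Sparse Learning). A learner knows a loss $\ell$ and receives $n\ge2$ i.i.d. samples from $\mathcal D$. Let $L(w)=\mathbb E_{x\sim\mathcal D}\,\ell(w,x)$, and let $w^*$ minimize $L$ over $\{\|w\|_0\le s\}$. The error of an output $w\in\mathbb R^d$ is $\mathrm{err}(w)=L(w)-L(w^*)$.

As in Section 6 of [Tao *et al.*, 2022], $w^*$ need not minimize $L$ over $\mathbb R^d$. We write

$$\sigma=u^{\frac1{1+v}},\qquad \nu=\frac v{1+v},\qquad \mathcal E(\Lambda)=\frac{s\sigma^2}{\mu}\Big(\frac\Lambda{n\epsilon}\Big)^{2\nu}.$$

**Assumption 1.** Each $\ell(\cdot,x)$ is continuously differentiable, and $\nabla L=\mathbb E\nabla\ell$. For known $\mu,\gamma,u>0$ and $v\in(0,1]$:

1. $L$ is $\mu$-strongly convex and $\gamma$-smooth in the Euclidean norm. We set $\kappa=\gamma/\mu$.
2. $\mathbb E|\nabla_j\ell(w,x)-\nabla_jL(w)|^{1+v}\le u$ for all $w$ and $j$.
3. $\|\nabla L(0)\|_\infty\le\sigma$.

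This differs from Assumption 2 of [Tao *et al.*, 2022] in three ways.

- They bound raw moments at all sparse vectors. Strong convexity makes the gradient unbounded there, so we center the moments. Our hard instances also satisfy the raw bound on a cube containing $w^*$.
- Their curvature conditions are restricted to sparse directions. Our hard instances satisfy the stronger global conditions.
- They require each loss to be smooth, although their proof uses only smoothness of $L$. Corollary 2 covers that requirement.

## 4 Private Sparse Learning with Ill-conditioned Risks

Our algorithm performs local search on $\Phi_\lambda=L+\rho_\lambda$, where

$$\rho_\lambda(w)=\lambda\sum_j\min\{|w_j|,4\lambda/\mu\}.$$

The level $\lambda$ is halved after each stage. Blocks of samples vote on candidate moves $\Delta$, so no truncation is needed.

There are two versions. Let $\eta=\lambda/(2\gamma)$ and $\delta'=\min\{\delta,n^{-28}\}$. Let $\mathcal G$ be the set of $s$-sparse $z\in\eta\mathbb Z^d$ with $\|z\|_\infty\le\sqrt s\,\sigma/\mu$.

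| | Coordinate version | Midpoint version |
|---|---|---|
| Moves $\Delta$ from $w$ | $\pm\eta\mathbf e_j$, $j\in[d]$ | $(z-w)/2$, $z\in\mathcal G$ |
| $\mathrm{size}(\Delta)$ | $\eta$ | $\lVert\Delta\rVert_1+s\lambda/\mu$ |
| Rounds $K$ | $\lceil384\kappa s\rceil$ | $192$ |
| Bound $Q$ on the number of moves | $2d$ | $(5d\sqrt s\,\kappa n)^s$ |
| Budget $\epsilon_0$ per round | $\epsilon/\sqrt{8K\log(1/\delta')}$ | $\epsilon/K$ |

**Algorithm 1** Private Local Search by Block Voting

Set $w=0$ and $m=\lceil\frac{16}{\epsilon_0}\log(2KQn^2)\rceil$. For stages $i=0,1,\dots$:

1. Set $\lambda=32e^6\sigma2^{-i}$ and $B=\lceil2^{i/\nu}\rceil$. If fewer than $mB$ unused samples remain, return $w^{\rm priv}=w$.
2. Split the next $mB$ samples into $m$ blocks of size $B$.
3. Repeat at most $K$ times:
   - Each block estimates $\Phi_\lambda(w+\Delta)-\Phi_\lambda(w)$, using its empirical risk in place of $L$. It votes for every $\Delta$ whose estimate is at most $-\frac{3\lambda}{16}\mathrm{size}(\Delta)$.
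   - Score each move by its votes, and give a symbol STOP the score $m/2$. Run the exponential mechanism with budget $\epsilon_0$.
   - If STOP is selected, end the stage. Otherwise set $w\leftarrow w+\Delta$.

**Theorem 1.** Let $0<\epsilon\le1$ and $0<\delta<1$. The coordinate version is $(\epsilon,\delta)$-DP, and the midpoint version is $\epsilon$-DP. Under Assumption 1, with probability at least $1-1/n$, their respective errors are

$$O\Big(\mathcal E\big(\sqrt{\kappa s\log(n/\delta)}\,\log(d\kappa n)\big)\Big)\qquad\text{and}\qquad O\Big(\mathcal E\big(s\log(d\kappa n)\big)\Big).$$

The hidden constants are absolute.

**Remark 1.** With $\gamma=1$, the proof of Theorem 10 in [Tao *et al.*, 2022] yields a factor $\kappa^{2+4\nu}/\mu$. Theorem 1 has $\kappa^\nu/\mu$, up to logarithms.

Several ingredients are known. The capped penalty appears in [Zhang, 2010], private greedy coordinate descent in [Mangold *et al.*, 2023], and averaging of candidates for fast rates in [Audibert, 2007]. Reusing blocks through private votes follows [Feldman and Steinke, 2017]. Its analysis uses ideas of [Dwork *et al.*, 2015; Bassily *et al.*, 2016].

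## 5 Lower Bounds for Arbitrary Outputs

Fix an integer $h\ge1$, which will bound the condition number. For a family $\mathcal S$ of $s$-subsets of $[d]$, define

$$Z_{\mathcal S}=\Big\{z\in[-3,3]^d:\ \sum_{j\in S}|z_j|\le\frac s4\ \text{ for all }S\in\mathcal S\Big\},\qquad G_{\mathcal S}(w)=\max_{z\in Z_{\mathcal S}}\Big\{\langle z,w\rangle-\frac{\|z\|_2^2}h\Big\}.$$

This is a smoothed $\ell_1$ penalty with a discount on the sets in $\mathcal S$. A data point is a triple $x=(y,\tau,\mathcal S)$ with $y\in\mathbb R^d$ and $\tau\ge0$. Up to scaling, its loss is

$$f(w,x)=\tfrac12\|w-y\|_2^2+\tau\,G_{\mathcal S}(w).\tag{1}$$

A learner can lower this risk in two ways. It can spread small weights over about $hs$ well-chosen coordinates, where smoothing makes the penalty weak. Finding them privately costs about $\sqrt{hs}\log d$. Alternatively, it can concentrate on a few sets that are usually discounted. Finding one is a selection among $d^{\Omega(s)}$ candidates, which costs about $s\log d$. We construct a vector in $Z_{\mathcal S}$ certifying that no combination of these strategies does better.

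**Theorem 2** (Lower Bound). There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $0<\epsilon\le1$, $0<\delta\le n^{-2}$, $d\ge Chs$, $s\ge C\log\log d$ and $n\ge\Lambda_h/\epsilon$, where

$$\Lambda_h=\min\Big\{\sqrt{hs\log\tfrac1\delta},\ s\Big\}\log\frac d{hs}.$$

For all $\mu,u>0$ and $v\in(0,1]$, there is a nonnegative loss that is $\mu$-strongly convex for every $x$, such that every $(\epsilon,\delta)$-DP algorithm with output in $\mathbb R^d$ has

$$\mathbb P\big(\mathrm{err}(w^{\rm priv})\ge c\,\mathcal E(\Lambda_h)\big)\ge0.9$$

on some distribution satisfying Assumption 1 with $\gamma=h\mu$. In addition:

1. $\mathbb E|\nabla_j\ell(w,x)|^{1+v}\le u$ on the cube $\|w\|_\infty\le\sigma/(2\mu)$, which contains $w^*$.
2. Every $\ell(\cdot,x)$ is $\mu h\max\{1,\frac{Cn\epsilon}{s\log(d/(hs))}\}$-smooth. If $h=1$, it is $\mu$-smooth.

By the *minimax error* we mean the least error that an $(\epsilon,\delta)$-DP learner can guarantee with probability $2/3$, in the worst case over losses and distributions.

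**Corollary 1.** Let $\Lambda(\kappa)=\min\{\sqrt{\kappa s\log(1/\delta)},s\}\log d$. Suppose that $d\ge s^3$, $s\ge C\log\log d$, $\kappa,n\le d^{O(1)}$, $\epsilon\le1$, $0<\delta\le n^{-2}$ and $n\ge\Lambda(\kappa)/\epsilon$. Then the minimax error under Assumption 1 is $\Theta(\mathcal E(\Lambda(\kappa)))$.

**Corollary 2.** In the setting of Corollary 1, require also that every $\ell(\cdot,x)$ be $\mu$-strongly convex and $\gamma$-smooth. Then the minimax error is $\Omega(\mathcal E(\Lambda(\kappa_n)))$, where

$$\kappa_n=\max\Big\{1,\ \kappa\min\Big\{1,\frac{s\log d}{n\epsilon}\Big\}\Big\}.$$

This matches Theorem 1 if $n\epsilon=O(s\log d)$, if $\kappa=O(1)$, or if $\kappa\ge n\epsilon$.

These results answer the question of [Tao *et al.*, 2022] in this regime. For constant $\kappa$ and $\log(1/\delta)\le s$, the rate in their Theorem 10 is optimal apart from its $\log n$ factor. No algorithm attains that rate with a constant independent of $\kappa$.

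**Remark 2.** The Beta prior in our proof comes from [Steinke and Ullman, 2017], and the use of group privacy to gain $\sqrt{\log(1/\delta)}$ from [Steinke and Ullman, 2016]. The selection step is in the style of [Bafna and Ullman, 2017]. We also use rare large samples [Barber and Duchi, 2014], resampling from a table [Bassily *et al.*, 2019] and dual smoothing [Nesterov, 2005]. Convex losses indexed by random subsets of a code appear in [Feldman, 2016]. The new parts are the loss (1) and the certificate in Lemma 11.

**Remark 3.** We leave two cases open. One is the exact rate for individually smooth losses outside the ranges in Corollary 2. The other is the rate under the additional promise $\nabla L(w^*)=0$, which Theorem 2 does not impose.

## A Auxiliary Results

**Lemma 3** ([von Bahr and Esseen, 1965]). Independent centered random variables satisfy $\mathbb E|\sum_i\xi_i|^{1+v}\le2\sum_i\mathbb E|\xi_i|^{1+v}$.

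**Lemma 4.** Suppose that $n$ samples are built from a random table. Each sample uses a specified row with probability $p$, independently of the other samples and of the table. Let $w$ be the output of an $(\epsilon,\delta)$-DP algorithm with $\epsilon\le1$. Let $w'$ be its output when that row is replaced by a fixed row in all samples.

Let $E(\cdot)$ be an event that may also depend on the original table and on auxiliary variables other than the algorithm's coins. If $E(w')$ has probability at most $\xi$ conditionally on any choice of rows, then

$$\mathbb P(E(w))\le e^{2np\epsilon}(\xi+np\delta).$$

*Proof.* The row is used $M\sim\mathrm{Bin}(n,p)$ times. Apply group privacy with everything except the algorithm's coins fixed. Averaging gives $\mathbb P(E(w))\le\xi\,\mathbb Ee^{M\epsilon}+\delta\,\mathbb E[Me^{(M-1)\epsilon}]$. With $r=1+p(e^\epsilon-1)\le e^{2p\epsilon}$, these expectations are $r^n$ and $npr^{n-1}$. □

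## B Proofs for Section 4

Fix a stage, and put $\Gamma=s\lambda^2/\mu$ and $L^*=L(w^*)$. Call $w$ *finished* if

$$L(w)+\tfrac12\rho_\lambda(w)\le L^*+6\Gamma.$$

In the coordinate version all iterates lie in $\eta\mathbb Z^d$, because $\eta$ is halved between stages. In an executed stage we have $2^i\le n$, so $\lambda\ge\sigma/n$. Hence there are at most $Q$ moves in either version.

**Lemma 5.** If an iterate $w$ is not finished, then some move satisfies $\Phi_\lambda(w+\Delta)-\Phi_\lambda(w)\le-\frac\lambda4\mathrm{size}(\Delta)$.

*Proof.* Let $S=\mathrm{supp}(w^*)$. Take $z$ supported in $S$ with $L(z)\le L^*+\Gamma/4$, and let $D=z-w$. Set $\chi_j=1$ for $j\in S$. For $j\notin S$, set $\chi_j=-1$ if $|w_j|\le4\lambda/\mu$, and $\chi_j=0$ otherwise.

The quantity $\lambda(\chi_j+\frac12)|D_j|-\frac\mu4D_j^2$ is at most $\frac94\lambda^2/\mu$ on $S$, and at most $-\frac\lambda2|w_j|$ off $S$. The coordinates in $S$ contribute at most $2\Gamma$ to $\frac12\rho_\lambda(w)$. So the sum of these quantities is at most $\frac{17}4\Gamma-\frac12\rho_\lambda(w)$. Since $w$ is not finished,

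$$L(z)-L(w)-\frac\mu4\|D\|_2^2+\lambda\sum_j\chi_j|D_j|<-\frac32\Gamma-\frac\lambda2\|D\|_1.\tag{2}$$

*Coordinate version.* Take $z=w^*$. Strong convexity gives $\langle\nabla L(w),D\rangle\le L(z)-L(w)-\frac\mu2\|D\|_2^2$. By (2), some $j$ with $D_j\ne0$ satisfies

$$\nabla_jL(w)\,\mathrm{sign}(D_j)+\lambda\chi_j<-\lambda/2.$$

Let $\Delta=\eta\,\mathrm{sign}(D_j)\mathbf e_j$. If $j\notin S$, this moves $w_j$ toward zero without crossing it. In all cases, therefore, $\rho_\lambda(w+\Delta)-\rho_\lambda(w)\le\lambda\chi_j\eta$. By smoothness, $\Phi_\lambda(w+\Delta)-\Phi_\lambda(w)\le-\lambda\eta/2+\gamma\eta^2/2=-\lambda\eta/4$.

*Midpoint version.* The gradient $\nabla L(w^*)$ vanishes on $S$. Hence $\mu\|w^*\|_2^2\le-\langle\nabla L(0),w^*\rangle\le\sigma\sqrt s\|w^*\|_2$. Rounding $w^*$ toward zero thus gives $z\in\mathcal G$ with $L(z)-L^*\le\gamma s\eta^2/2\le\Gamma/8$.

For $\Delta=D/2$, strong convexity bounds $\Phi_\lambda(w+\Delta)-\Phi_\lambda(w)$ by half the left side of (2). This is less than $-\frac34\Gamma-\frac\lambda2\|\Delta\|_1\le-\frac\lambda4\mathrm{size}(\Delta)$. □

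Call a block *inaccurate* for $(w,\Delta)$ if its estimate is off by more than $\frac\lambda{16}\|\Delta\|_1$.

**Lemma 6.** With probability at least $1-4/n^2$, every pair $(w,\Delta)$ examined in a stage has fewer than $m/4$ inaccurate blocks.

*Proof.* Condition on the earlier stages. For a fixed pair, integrate the gradient along the segment and apply Minkowski's inequality. The centered loss difference has $L_{1+v}$ norm at most $\sigma\|\Delta\|_1$. By Lemma 3 and Markov's inequality, a block is inaccurate with probability at most $2B^{-v}(16\sigma/\lambda)^{1+v}\le e^{-6}$.

The transcript of the stage is $(1,\delta')$-DP with respect to replacing a whole block. For the analysis, append an exponential mechanism with budget $1$ that selects an examined pair, scored by its number of inaccurate blocks. The selected pair is $(2,\delta')$-DP.

Let $P$ be the probability that the conclusion fails. Since $2\log(2KQ)\le m/8$, the selected pair has at least $m/8$ inaccurate blocks with probability at least $P/2$. Put $t=\lceil2\log n\rceil\le m/16$. A uniformly random set of $t$ blocks is then entirely inaccurate with probability at least $16^{-t}P/2$.

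If these $t$ blocks were resampled in the input, the selected pair would be independent of the originals. Group privacy therefore bounds the same probability by $e^{2t}(e^{-6t}+t\delta')$. This is at most $2e^{-4t}$, because $\delta'\le e^{-7t}$. Hence $P\le4e^{-t}\le4/n^2$. □

**Proof of Theorem 1.** The scores have sensitivity one, and the stages use disjoint, predetermined samples. Privacy follows from Lemmas 1 and 2.

In each stage, with probability at least $1-5/n^2$, the conclusion of Lemma 6 holds and every selected score is within $m/8$ of the maximum. There are at most $n/16$ stages, so this holds in all stages with probability at least $1-1/n$. Assume that it does.

We claim that each stage starts with $\Phi_\lambda(w)\le L^*+24\Gamma$. This holds initially because $L(0)-L^*\le s\sigma^2/(2\mu)$.

A selected move has at least $3m/8$ votes, so an accurate block voted for it. It therefore lowers $\Phi_\lambda$ by at least $\frac\lambda8\mathrm{size}(\Delta)\ge24\Gamma/K$. After $K$ moves we have $\Phi_\lambda(w)\le L^*$, so $w$ is finished.

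If $w$ is not finished, the move from Lemma 5 receives more than $3m/4$ votes, so STOP is not selected. Thus the stage always ends at a finished point. Since $\rho_{\lambda/2}\le\frac12\rho_\lambda$ and $\Gamma$ falls by a factor of $4$, the claim holds at the next stage.

Let $J$ be the first stage that is not executed. Since $1/\nu\ge2$,

$$n<m\sum_{i\le J}\lceil2^{i/\nu}\rceil\le3m\,2^{J/\nu}.$$

The claim at stage $J$ gives $\mathrm{err}(w^{\rm priv})=O\big(\frac{s\sigma^2}\mu(m/n)^{2\nu}\big)$. Substituting $m$ gives both bounds. □

## C Proofs for Section 5

### C.1 The Random Instance

Set $q=\lfloor d/s\rfloor$, $\psi=\log(q/h)$, and

$$\beta=\Big\lfloor\frac\psi{1000}\Big\rfloor,\qquad N=\lceil e^{s\psi/64}\rceil,\qquad k=\Big\lfloor\frac{hs}{1280}\Big\rfloor,\qquad R=\frac{\sqrt k}8,\qquad b=\min\Big\{\log\frac1\delta,\frac k{1024}\Big\},$$

$$n_2=\beta s,\qquad n_1=\min\Big\{\Big\lfloor\frac{\beta R}{2\sqrt b}\Big\rfloor,n_2\Big\},\qquad \pi_1=\min\Big\{1,\frac{n_1b}{8n\epsilon}\Big\},\qquad\pi_2=\min\Big\{1,\frac{n_2}{2n\epsilon}\Big\}.$$

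Taking $C$ large makes $s,\psi,\beta,n$ and $b$ exceed any fixed constant. We use this throughout. We record three facts:

$$\frac{2\beta R}{n_1+2\beta}\ge2\sqrt b,\qquad n_1\le e^{b/2},\qquad \pi:=\min\{\pi_1,\pi_2\}=\Omega\Big(\frac{\Lambda_h}{n\epsilon}\Big).\tag{3}$$

The first follows from $R\ge4\sqrt b$. For the second, we have both $n_1\le\Lambda_h\le n\le\delta^{-1/2}$ and $n_1\le s\log d\le e^{k/2048}$, the latter because $s\ge C\log\log d$. The third follows from $n_1b\ge\beta\min\{R\sqrt b/4,s\}$ and $\Lambda_h\le n\epsilon$.

Draw the following three objects independently.

- **The code.** Fix $s$ disjoint groups of $q$ coordinates. Each of the sets $S_1,\dots,S_N$ independently takes one uniform coordinate from each group.
- **The table $X\in\{\pm1\}^{n_1\times d}$.** Draw $(1+\theta_j)/2\sim\mathrm{Beta}(\beta,\beta)$ independently for $j\in[d]$. Given $\theta$, the entries $X_{ij}$ are independent with mean $\theta_j$.
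- **The table $Y\in\{0,1\}^{n_2\times N}$.** Its entries are i.i.d. Bernoulli$(e^{-5})$. Put $\mathcal S_i=\{S_a:Y_{ia}=1\}$.

These objects define a distribution of $x=(y,\tau,\mathcal S)$. With probability $\pi_1$, let $y=X_i/\pi_1$ for a uniform row $i$, and otherwise let $y=0$. Independently, with probability $\pi_2$, let $(\tau,\mathcal S)=(1/\pi_2,\mathcal S_i)$ for a uniform row $i$, and otherwise let $(\tau,\mathcal S)=(0,\emptyset)$. We restrict the data universe to $\tau\le1/\pi_2$.

Write $\bar X$ and $\bar Y$ for the averages of the rows. Up to an additive constant, $\mathbb Ef(w,x)$ equals

$$F(w)=\tfrac12\|w\|_2^2-\langle\bar X,w\rangle+\frac1{n_2}\sum_{i=1}^{n_2}G_{\mathcal S_i}(w).$$

**Lemma 7.** With probability at least $0.99$, every $I\subseteq[N]$ with $|I|\le h$ satisfies $|\bigcup_{a\in I}S_a|\ge\frac{31}{32}s|I|$.

*Proof.* Fix $I$ with $|I|=i$, and expose its $is$ coordinates in order. Each repeats an earlier one with conditional probability at most $h/q=e^{-\psi}$. So at least $is/32$ repeats occur with probability at most $2^{is}e^{-\psi is/32}$. A union bound gives failure probability at most $\sum_{i\ge1}(N2^se^{-\psi s/32})^i\le0.01$. □

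**Lemma 8.** With probability at least $0.98$, $\min_{\|w\|_0\le s}F(w)\le-s/128$.

*Proof.* Call a coordinate $j$ *good* if $\bar X_j\ge1/2$. A $\mathrm{Beta}(\beta,\beta)$ variable is the median of $2\beta-1$ independent uniforms, so it exceeds $7/8$ with probability at least $8^{-\beta}$. In that case $j$ is good with probability at least $1/2$, by Markov's inequality. Coordinates are therefore independently good with some probability $g\ge e^{-3\beta}$.

Call a group *rich* if it has at least $gq/2$ good coordinates. By Chebyshev's inequality, a group fails to be rich with probability at most $4/(gq)\le4e^{3\beta-\psi}$. By Markov's inequality, at least $3s/4$ groups are rich with probability at least $0.99$.

Fix such an $X$. Say that $a$ *succeeds* if $S_a$ takes a good coordinate in every rich group and $Y_{ia}=1$ for all $i$. These events are independent, and each has probability at least $(g/2)^se^{-5n_2}\ge e^{-9\beta s}$. Since $Ne^{-9\beta s}\ge e^{s\psi/200}$, some $a$ succeeds with probability at least $0.99$.

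Let $S'$ be the set of good coordinates in this $S_a$, so $|S'|\ge3s/4$. Put $w=\frac18\mathbf 1_{S'}$. Since $S_a\in\mathcal S_i$ for all $i$, we have $G_{\mathcal S_i}(w)\le s/32$. Therefore

$$F(w)\le\frac{|S'|}{128}-\frac{|S'|}{16}+\frac s{32}\le-\frac s{128}.\qquad\square$$

### C.2 Limits on a Private Output

Let $w$ be the output of an $(\epsilon,\delta)$-DP algorithm on $n$ samples. Probabilities now also include the draw of the instance.

**Lemma 9.** If $\phi$ is a function of $w$ with $\|\phi\|_2\le1$, then $\mathbb P(\langle\phi,\bar X\rangle>R)\le0.01$.

*Proof.* Replace row $X_i$ in the samples by a fixed row. The resulting vector $\phi'$ is independent of $X_i$, given $\theta$ and the row choices. Hoeffding's inequality bounds the conditional probability of $\langle\phi',X_i-\theta\rangle\ge\sqrt{2b}$ by $e^{-b}$.

Apply Lemma 4 with $p=\pi_1/n_1$, for which $2np\epsilon\le b/4$, and sum over $i$. By (3) and $n\delta\le\sqrt\delta\le e^{-b/2}$,

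$$\mathbb P\big(\langle\phi,\bar X-\theta\rangle\ge\sqrt{2b}\big)\le e^{b/4}(n_1e^{-b}+n\delta)\le2e^{-b/4}.\tag{4}$$

Next condition on $X$ and $w$. The output depends on $\theta$ only through $X$. By conjugacy, the $\theta_j$ are thus conditionally independent, with mean $\frac{n_1}{n_1+2\beta}\bar X_j$ and variance at most $1/4$. So $\langle\phi,\bar X-\theta\rangle$ has conditional mean $\frac{2\beta}{n_1+2\beta}\langle\phi,\bar X\rangle$ and variance at most $1/4$.

If $\langle\phi,\bar X\rangle>R$, this mean is at least $2\sqrt b\ge\sqrt{2b}+1$, by (3). By Chebyshev's inequality, the event in (4) then has conditional probability at least $3/4$. Hence $\mathbb P(\langle\phi,\bar X\rangle>R)\le\frac83e^{-b/4}\le0.01$. □

**Lemma 10.** Let $\omega_1,\dots,\omega_N\ge0$ be functions of $w$ and the code, with $\sum_a\omega_a\le1$. Then $\mathbb P(\sum_a\omega_a\bar Y_a>1/2)\le0.04$.

*Proof.* Choose index $a$ with probability $\omega_a$, and no index with the remaining probability. If row $Y_i$ is replaced by zeros in the samples, this choice is independent of $Y_i$. It then hits a one of $Y_i$ with probability at most $e^{-5}$.

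Lemma 4 with $p=\pi_2/n_2$ gives $\mathbb E\sum_a\omega_aY_{ia}\le e(e^{-5}+n\delta)\le0.02$. Average over $i$ and apply Markov's inequality. □

**Lemma 11.** With probability at least $0.94$, $F(w)\ge-s/256$.

*Proof.* Assume that the conclusion of Lemma 7 holds. All ties below are broken by fixed rules.

*Splitting the output.* Let $T$ consist of the $k$ coordinates of $w$ of largest magnitude, and let $t=\min_{j\in T}|w_j|$. Write $w=w^\flat+w^\sharp$, where

$$w^\flat_j=\mathrm{sign}(w_j)\min\{|w_j|,t\}.$$

Then $w^\sharp$ is supported in $T$. Put $\phi=w^\flat/\|w^\flat\|_2$, with $\phi=0$ if $t=0$. Since $\|w^\flat\|_2\ge t\sqrt k$, we have $\|R\phi\|_\infty\le1/8$.

*Assigning large coordinates to code sets.* Let $H=\{a:|S_a\cap T|>s/16\}$. If $H$ had $h$ elements, Lemma 7 would give $|T|>hs/16-hs/32>k$. So $|H|<h$, and Lemma 7 applies to every subset of $H$.

By Hall's theorem, there are pairwise disjoint sets $O_a\subseteq S_a$, for $a\in H$, of size $\lfloor31s/32\rfloor\ge15s/16$. Define

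$$\omega_a=\|w^\sharp_{O_a}\|_1/\|w^\sharp\|_1\qquad(a\in H).$$

Set $\omega_a=0$ if $a\notin H$, if $w^\sharp=0$, or if the code fails Lemma 7. By Lemmas 7, 9 and 10, with probability at least $0.94$ the code satisfies Lemma 7 and

$$\langle\bar X,w^\flat\rangle\le R\|w^\flat\|_2,\qquad\sum_a\omega_a\bar Y_a\le\tfrac12.\tag{5}$$

*The certificate.* For each row $i$ of $Y$, let

$$T_i=T\setminus\bigcup_{a\in H:\,Y_{ia}=1}O_a,\qquad z^{(i)}_j=R\phi_j+2\,\mathrm{sign}(w_j)\mathbf 1\{j\in T_i\}.$$

If $Y_{ia}=1$, then $|S_a\cap T_i|\le s/16$. For $a\notin H$ this holds by the definition of $H$, and for $a\in H$ it holds because $O_a$ was removed. Hence $\sum_{j\in S_a}|z^{(i)}_j|\le s/8+s/8$. Also $\|z^{(i)}\|_\infty\le17/8$, so $z^{(i)}\in Z_{\mathcal S_i}$.

Moreover, $\|z^{(i)}\|_2^2/h\le5k/h\le s/256$. The signs of $z^{(i)}$, $w^\flat$ and $w^\sharp$ agree coordinatewise, so

$$G_{\mathcal S_i}(w)\ge R\|w^\flat\|_2+2\|w^\sharp\|_1\Big(1-\sum_a\omega_aY_{ia}\Big)-\frac s{256}.$$

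Average over $i$, and use (5) together with $\|\bar X\|_\infty\le1$:

$$\frac1{n_2}\sum_iG_{\mathcal S_i}(w)\ \ge\ R\|w^\flat\|_2+\|w^\sharp\|_1-\frac s{256}\ \ge\ \langle\bar X,w\rangle-\frac s{256}.$$

This gives $F(w)\ge-s/256$. □

### C.3 Completing the Proofs

**Proof of Theorem 2.** First let $h\ge2$. Put $\alpha=\sigma\pi^\nu/8$ and

$$\ell(w,x)=\frac{\alpha^2}\mu f\Big(\frac{\mu w}\alpha,x\Big).$$

The function $G_{\mathcal S}$ is the conjugate of a $(2/h)$-strongly convex function with domain $Z_{\mathcal S}$. It is therefore convex and $(h/2)$-smooth, and its gradient lies in $[-3,3]^d$. It is nonnegative because $0\in Z_{\mathcal S}$.

Thus each loss is nonnegative and $\mu$-strongly convex. The risk $L$ has smoothness $\mu(1+h/2)\le\mu h$. Each loss has smoothness at most $\mu h/\pi_2$, which gives item 2.

For every $w$ and $j$,

$$\big(\mathbb E|\nabla_j\ell(w,x)-\mu w_j|^{1+v}\big)^{\frac1{1+v}}\le\alpha\big(\pi_1^{-\nu}+3\pi_2^{-\nu}\big)\le\frac\sigma2.$$

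This implies the rest of Assumption 1 and the raw moment bound in item 1. Since $\nabla_jL(w^*)=0$ on the support of $w^*$, it also gives $\|w^*\|_\infty\le\sigma/(2\mu)$.

Apply Lemma 8, and apply Lemma 11 to the private output $\mu w^{\rm priv}/\alpha$. With probability at least $0.92$,

$$\mathrm{err}(w^{\rm priv})\ge\frac{\alpha^2}\mu\cdot\frac s{256}=\frac{s\sigma^2\pi^{2\nu}}{2^{14}\mu}\ge c\,\mathcal E(\Lambda_h),$$

where the last step uses (3). By averaging, some fixed code and tables achieve this probability.

For $h=1$, set $\tau=0$ throughout the data universe. Each loss is then $\mu$-smooth, and the moment bounds and Lemma 8 remain valid. Lemma 9 with $\phi=w/\|w\|_2$ (and $\phi=0$ if $w=0$) gives, with probability at least $0.99$,

$$F(w)\ge\tfrac12\|w\|_2^2-R\|w\|_2\ge-R^2/2\ge-s/256.$$

This replaces Lemma 11, and the same conclusion follows. □

**Proof of Corollary 1.** Take $h=\min\{\lfloor\kappa\rfloor,s\}$. Then $d/(hs)\ge d^{1/3}\ge C$ and $\Lambda(\kappa)/5\le\Lambda_h\le\Lambda(\kappa)$, so Theorem 2 gives the lower bound. The better version of Algorithm 1 matches it, because $\log(d\kappa n)=O(\log d)$ and $\log(n/\delta)=O(\log(1/\delta))$. □

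**Proof of Corollary 2.** Take $h=\max\{1,\min\{\lfloor\kappa_n/(3C)\rfloor,s\}\}$. If $h=1$, each loss is $\mu$-smooth. Otherwise item 2 of Theorem 2 bounds its smoothness by $3C\mu h\kappa/\kappa_n\le\gamma$. In both cases $\Lambda_h=\Theta(\Lambda(\kappa_n))$ and $\Lambda_h\le\Lambda(\kappa)$, so Theorem 2 gives the bound. In each of the three listed ranges, either $\kappa_n=\Omega(\kappa)$ or $\kappa_n\ge s$. Hence $\Lambda(\kappa_n)=\Theta(\Lambda(\kappa))$ there. □
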